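# THE EXTREMAL DISTRIBUTION OF A DEGENERATE U-STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We prove that a U-statistic of order $d$ and rank $r$, built on $n$ observations, is dominated by a product of $r$ independent sample means of size $\lfloor n/d\rfloor$: one mean of symmetrized copies of the kernel and $r-1$ means of random signs. The domination holds for every increasing convex function of the square, up to a dilation $C^r$ with an absolute constant $C$. This extends Hoeffding's comparison lemma from rank one to all ranks.

For each prescribed tail we also construct one kernel that reverses the comparison for all $n$ and all test functions at once. The worst-case moments and integrated tails of U-statistics are thus determined up to a factor $C^r$.

## 1. Introduction. Notation. The problem.

Let $\xi_1,\xi_2,\dots$ be independent random elements of a measurable space $\mathcal X$ with common law $\mu$. Let $\Phi\in L_2(\mu^d)$ be a symmetric, centered, non-zero kernel. For $n\ge d$ put

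$$U_n=\binom nd^{-1}\sum_{1\le i_1<\dots<i_d\le n}\Phi(\xi_{i_1},\dots,\xi_{i_d}),\qquad \sigma_n^2=\operatorname{Var}U_n,\qquad m=\lfloor n/d\rfloor .$$

We write $|\eta|_p=(\mathbf E|\eta|^p)^{1/p}$ and $T_\eta(x)=\mathbf P(|\eta|>x)$. The letter $C$ denotes an absolute constant that may change from line to line.

Every $f\in L_2(\mu^d)$ has the orthogonal Hoeffding decomposition

$$f=\sum_{J\subset\{1,\dots,d\}}f_J,\qquad f_J=\prod_{j\in J}(I-\mathbf E_j)\prod_{j\notin J}\mathbf E_j\,f,$$

where $\mathbf E_j$ integrates out the $j$-th variable. The *rank* $r\ge1$ of $\Phi$ is the least $|J|$ with $\Phi_J\ne0$. With $\kappa^2=\binom dr|\Phi_{\{1,\dots,r\}}|_2^2$, the variance formula of [9] gives

$$(2e)^{-r/2}\kappa\, m^{-r/2}\le\sigma_n\le m^{-r/2}|\Phi|_2 .\tag{1.1}$$

For a random variable $\zeta$ let

$$\Sigma(\zeta)=\sum_{i=1}^m\varepsilon_i\zeta_i,\qquad \Gamma=\sum_{i=1}^m\varepsilon_i,\qquad \Lambda_r(\zeta)=m^{-r}\,\Sigma(\zeta)\,\Gamma_2\cdots\Gamma_r .\tag{1.2}$$

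Here the $\zeta_i$ are independent copies of $\zeta$, the $\varepsilon_i$ are independent symmetric signs, and the $\Gamma_l$ are copies of $\Gamma$. The factors in products of this kind are always independent. A function on a probability space is treated as a random variable, so $\Sigma(\Phi)$ and $\Lambda_r(\Phi)$ are defined.

We write $\eta\prec\eta'$ if

$$\mathbf E\varphi(\eta^2)\le\mathbf E\varphi(\eta'^2)\quad\text{for all convex non-decreasing }\varphi:[0,\infty)\to[0,\infty).$$

**The problem is to determine how large $U_n$ can be when only the order, the rank and the tail of the kernel are known.**

This is the information usually available when one builds a non-asymptotic confidence interval from $U_n$. The problem is the subject of the paper of Ostrovsky and Sirota [19], which is our starting point. Its authors left open whether their tail bounds are final.

Bounds on the correct scale $m^{-r/2}$ are known for bounded kernels [2], [14] and under Cramér's condition [3]. The inequalities of [5] and [1] are finer for an individual kernel, but they involve conditional and operator norms that the law of $\Phi$ does not determine. Bounds in terms of that law alone appear in [19] and [6], and they lose a power in the tail exponent (Example 3.1). Growing $d$ is studied in [15], [16], [21]. We know of no earlier comparison theorem like the one below for $r\ge2$, even when $d=r=2$.

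## 2. Main result: a comparison theorem for U-statistics.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $n\ge d\ge r\ge1$ and every kernel $\Phi$ of order $d$ and rank at least $r$,*

$$U_n\prec C^r\Lambda_r(\Phi).\tag{2.1}$$

**Proof.**

**1. The known case.** Hoeffding [10] showed that $U_n$ is smaller in the convex order than the mean of $m$ independent copies of $\Phi$. This gives (2.1) for $r=1$, and it transfers bounds for sums to U-statistics [20]. It does not see the rank, and so it yields the scale $m^{-1/2}$ instead of $m^{-r/2}$.

**2. Plan and sources.** The core is a bilinear comparison, Lemma 2.2. Since $\prec$ survives conditioning, it can be iterated. Lemmas 2.3 and 2.4 then remove the dependence on $d$.

We use Latała's moment formula [13] and truncation at a quantile of the maximum, as in [8]. Random colouring is a standard device for Hoeffding projections; compare [12]. In Lemma 2.4, the repeated Cauchy–Schwarz inequality is a relative of Finner's inequality [4], and the hypothesis resembles the globalness condition of [11].

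**3. The order $\prec$.** For $0<u\le1$ define

$$\|\eta\|_u^2=\min_{t\ge0}\{t+u^{-1}\mathbf E(\eta^2-t)_+\}=\sup\{\mathbf E\eta^2h:\ 0\le h\le1/u,\ \mathbf Eh\le1\},$$

on a sufficiently rich probability space. This is the mean of $\eta^2$ over its largest values of total probability $u$, and $\|\cdot\|_u$ is a norm. It is classical [22] that the following are equivalent:

- $\eta\prec\eta'$;
- $\mathbf E(\eta^2-t)_+\le\mathbf E(\eta'^2-t)_+$ for all $t\ge0$;
- $\|\eta\|_u\le\|\eta'\|_u$ for all $u$.

For $q\ge2$ and $u\le v$,

$$T_\eta(\|\eta\|_u)\le u,\qquad |\eta|_2\le\|\eta\|_u\le u^{-1/q}|\eta|_q,\qquad \|\eta\|_v\le\|\eta\|_u\le\sqrt{v/u}\,\|\eta\|_v.\tag{2.2}$$

Also $\|\eta\|_u=u^{-1/2}|\eta|_2$ when $\mathbf P(\eta\ne0)\le u$. For independent $\eta,\theta$ and $0<u,v\le1$,

$$\|\eta\|_u\|\theta\|_v\le\|\eta\theta\|_{uv},\tag{2.3}$$

$$\|\eta\theta\|_u\le\|\eta\|_u\|\theta\|_v\quad\text{if }\mathbf P(\eta\ne0)\le u/v.\tag{2.4}$$

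For (2.3), multiply the test functions $h$. For (2.4), let $t$ attain the minimum for $\eta$. Then $\eta^2\theta^2\le t1_{\{\eta\ne0\}}\theta^2+(\eta^2-t)_+\theta^2$, and hence
$$\|\eta\theta\|_u^2\le t\|\theta\|_v^2+u^{-1}\mathbf E(\eta^2-t)_+|\theta|_2^2\le\|\eta\|_u^2\|\theta\|_v^2.$$

The function $x\mapsto\varphi(x^2)$ is convex. Therefore Jensen's inequality, the contraction principle and symmetrization (with the factor 2) hold for $\prec$. A relation $\prec$ that holds conditionally also holds unconditionally. In particular it may be multiplied by an independent factor. We use these facts without comment.

**4. Sums of independent variables.** Latała's formula [13, Corollary 2] states that for $p\ge2$, up to absolute constants,

$$|\Sigma(\zeta)|_p\asymp\sup\Big\{\frac ps\Big(\frac mp\Big)^{1/s}|\zeta|_s:\ \max(2,p/m)\le s\le p\Big\}.\tag{2.5}$$

It implies that independent centered $\eta_1,\dots,\eta_N$ satisfy

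$$\Big|\sum\eta_i\Big|_p\le C\sup_{2\le s\le p}\frac ps\Big(\frac1p\sum\mathbf E|\eta_i|^s\Big)^{1/s}.\tag{2.6}$$

To see this, symmetrize, draw $N$ indices with replacement, and take a fresh copy of the corresponding variable at each draw. Formula (2.5) applies to the resulting i.i.d. sum. Each index is drawn with the same probability, which exceeds $1/2$, so Jensen's inequality gives (2.6).

If $\sum_{i\le m} a_i^2=m$, the standard estimates for Rademacher sums [17] give

$$\Big\|\sum_{i\le m}a_i\varepsilon_i\Big\|_u\le C\sqrt{m\min(m,\ln(e/u))}\le C'\|\Gamma\|_u .\tag{2.7}$$

Conditionally on the $\zeta_i$ we thus have $\Sigma(\zeta)\prec C\Gamma(m^{-1}\sum\zeta_i^2)^{1/2}$. By the convexity of $\varphi$,

$$\Sigma(\zeta)\prec C\,\Gamma\zeta.\tag{2.8}$$

To *truncate $\zeta$ at level $u$* means to put

$$\ell=\ell(u)=\inf\{t\ge0:\ mT_\zeta(t)\le u\},\qquad \zeta'=\zeta1_{\{|\zeta|\le\ell\}},\qquad \zeta''=\zeta-\zeta'.$$

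**Lemma 2.1.** *Let $\lambda\ge\|\Sigma(\zeta)\|_u$. Then $\ell\le2\lambda$ and $m|\zeta''|_2^2\le u\lambda^2$. If moreover $q\ge2$ and $4u\le e^{-q/4}$, then*

$$\mathbf E|\Sigma(\zeta')|^q1_{\{|\Sigma(\zeta')|>3\lambda\}}\le u(C\lambda)^q,\qquad |\Sigma(\zeta')|_q\le C\lambda.\tag{2.9}$$

*Proof.* If $\ell>0$, then $\mathbf P(\max|\zeta_i|\ge\ell)\ge1-e^{-u}\ge u/2$. Since $\max|\zeta_i|\prec\Sigma(\zeta)$, we get $\ell\le2\lambda$.

Next, $\Sigma(\zeta'')\prec\Sigma(\zeta)$, and $\Sigma(\zeta'')$ vanishes outside an event of probability at most $u$. This gives the second claim.

Finally, $\mathbf P(|\Sigma(\zeta')|>\lambda)\le u$. By Lévy's inequality, the partial sums leave $[-\lambda,\lambda]$ with probability at most $2u$. They overshoot by at most $\ell\le2\lambda$. Restarting at successive exit times gives $\mathbf P(|\Sigma(\zeta')|>3j\lambda)\le(2u)^j$. The expectation in (2.9) is therefore at most

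$$\sum_{j\ge1}(3(j+1)\lambda)^q\,2u\,2^{1-j}e^{-q(j-1)/4}\le u(C\lambda)^q.\qquad\square$$

**5. The bilinear comparison.** Let $(X_i)$ and $(Y_j)$ be independent i.i.d. samples from two arbitrary probability spaces. For a square integrable $f$ on the product space put

$$S(f)=\sum_{i,j\le m}\varepsilon_i\varepsilon'_jf(X_i,Y_j).$$

**Lemma 2.2.** $S(f)\prec C\,\Gamma\,\Sigma(f)$.

*Proof.* **(a) Moments.** We first show that for even $p\ge2$,

$$|S(f)|_p\le C\sqrt{m\min(m,p)}\;|\Sigma(f)|_p.\tag{2.10}$$

For $p\ge m$ this is clear, because $S(f)$ is the sum of $m$ cyclic diagonals, each distributed as $\Sigma(f)$.

Let $p<m$. Put $\omega_s=(p/s)(m/p)^{1/s}$, so that $\omega_s\le\omega_2\le\sqrt{pm}$. Put also $\mathcal N(g)=\max_{s=2,3,\dots,p}\omega_s|g|_s$. By (2.5) and the log-convexity of $|g|_s$ in $1/s$, we have $|\Sigma(g)|_p\asymp\mathcal N(g)$.

Apply this conditionally to $G(x)=\sum_j\varepsilon_j'f(x,Y_j)$. Then use Minkowski's inequality, which is legitimate since $s\le p$:

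$$\mathbf ES(f)^p\le C^p\sum_{s=2}^p\omega_s^p\,\mathbf E\|G\|_{L_s(dx)}^p\le C^p\sum_{s=2}^p\omega_s^p\,\big\|(\mathbf E|G(x)|^p)^{1/p}\big\|^p_{L_s(dx)} .$$

Hence $|S(f)|_p\le C\mathcal N(h)$, where $h(x)=\mathcal N(f(x,\cdot))=\max_t a_t(x)$ and $a_t(x)=\omega_t|f(x,\cdot)|_t$.

Normalize $\mathcal N(f)=1$ and fix $s$. For $t\le s$ we have $a_t(x)\le\omega_2|f(x,\cdot)|_s$, so $\omega_s|\max_{t\le s}a_t|_s\le\omega_2$. For the remaining $t$ we have $\mathbf Ea_t^t\le1$, and therefore

$$\mathbf E\max_{t>s}a_t^s\le2^s+\sum_{t>s}2^{s-t}\mathbf Ea_t^t\le3^s .$$

Thus $\mathcal N(h)\le4\omega_2$, and (2.10) follows.

**(b) Truncation.** By (2.2), it suffices to prove $\|S(f)\|_u\le C\lambda$ with $\lambda=\|\Gamma\Sigma(f)\|_u$, for $u=e^{-p}$ and even $p\ge8$. Put $\delta=\sqrt u$. By (2.3) and (2.7),

$$\sqrt{m\min(m,p)}\,\|\Sigma(f)\|_\delta\le C\lambda,\qquad \sqrt m\,\|\Sigma(f)\|_u\le\lambda .\tag{2.11}$$

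Write $f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$ according as $|f|\le\ell(\delta)$, $\ell(\delta)<|f|\le\ell(u)$ or $|f|>\ell(u)$. By (2.10), Lemma 2.1 and (2.11),

$$\|S(f^{\rm lo})\|_u\le e|S(f^{\rm lo})|_p\le C\lambda,\qquad \|S(f^{\rm hi})\|_u\le u^{-1/2}m|f^{\rm hi}|_2\le\lambda .$$

The function $f^{\rm mid}$ is bounded by $\ell(u)\le2\lambda/\sqrt m$. It is supported on a set $A$ of probability at most $\delta/m$.

Let $H_1$ be the set of those $x$ whose section of $A$ has probability greater than $\sqrt\delta$. Define $H_2$ in the same way for $y$. Both sets have probability at most $\sqrt\delta/m$. Split $f^{\rm mid}=f_1+f_2+f_0$ into its parts on $\{x\in H_1\}$, on $\{x\notin H_1,\ y\in H_2\}$ and on the rest. We shall use twice the inequality

$$\sum_{a\ge1}a^pe^{-pa/4}\le3^p\sum_{a\ge1}e^{-a}\le3^p\qquad(p\ge8).\tag{2.12}$$

**(c) Heavy rows and columns.** Put $G_i=\sum_j\varepsilon_j'f_1(X_i,Y_j)$, which vanishes unless $X_i\in H_1$. Put $N=1+\#\{2\le i\le m:X_i\in H_1\}$, which is independent of $G_1$. For $\psi(x)=(x^2-t)_+$, convexity and then (2.8), applied conditionally on $X_1$, give

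$$\mathbf E\psi(S(f_1))\le m\,\mathbf E\psi(NG_1)\le m\,\mathbf E\psi(CN\Gamma f_1)\le2\,\mathbf E\psi(CN\Gamma\Sigma(f_1)).$$

For the last step, restrict the expectation on the right to the event that exactly one term of $\Sigma(f_1)$ is non-zero, and use $(1-\delta/m)^{m-1}\ge1/2$.

Since $2\psi(x)\le\psi(\sqrt2x)$, we obtain $S(f_1)\prec CN\Gamma\Sigma(f)$. Now $\mathbf P(N\ge a)\le e^{-p(a-1)/4}$, so $\|N\|_u\le e|N|_p\le C$ by (2.12). Thus (2.4) with $v=u$ gives $\|S(f_1)\|_u\le C\lambda$. The part $f_2$ is treated in the same way, with rows and columns exchanged.

**(d) The remainder.** Expand $\mathbf ES(f_0)^p$. The coincidences among the indices define a bipartite multigraph with $p$ labelled edges and with $a$ and $b$ vertices on its two sides. Only multigraphs with all degrees even contribute.

Such a multigraph is an edge-disjoint union of even cycles. Taking alternate edges of the cycles covers all vertices by $p/2$ edges. A minimal subcover consists of $k$ disjoint stars with $\rho\le p/2$ edges in total, where $\rho+k=a+b$.

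All sections of the support of $f_0$ have probability at most $\sqrt\delta$. So all edges of the stars fall in this support with probability at most $(\delta/m)^k\delta^{(\rho-k)/2}$. The indices can be chosen in at most $m^{a+b}$ ways. The multigraph therefore contributes at most

$$\ell(u)^p\,m^{\rho}\delta^{(\rho+k)/2}\le\ell(u)^p\,m^{p/2}e^{-p(a+b)/4}.$$

There are at most $a^pb^p$ multigraphs with given $a$ and $b$. By (2.12), $|S(f_0)|_p\le9\sqrt m\,\ell(u)\le18\lambda$. Hence $\|S(f_0)\|_u\le C\lambda$. $\square$

Now let $f$ depend on $k$ variables, and take an independent sample and independent signs for each variable. Condition on all but two of these, and apply Lemma 2.2. The two variables are merged into one, at the cost of a factor $C\Gamma$. After $k-1$ such steps we get

$$m^{-k}\sum_{i_1,\dots,i_k\le m}\varepsilon^1_{i_1}\cdots\varepsilon^k_{i_k}f(X^1_{i_1},\dots,X^k_{i_k})\prec C^k\Lambda_k(f).\tag{2.13}$$

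**6. Hoeffding components.** From now on $X^j_i=\xi_{(j-1)m+i}$ for $j\le d$ and $i\le m$. For $f\in L_2(\mu^d)$ put

$$Vf=m^{-d}\sum_{i_1,\dots,i_d\le m}f(X^1_{i_1},\dots,X^d_{i_d}),\qquad V_kf=\sum_{|J|=k}Vf_J .$$

The statistic $U_n$ is the average of $V\Phi$ over all permutations of $\xi_1,\dots,\xi_n$. Also $Vf$ is an average of cyclic diagonals, which is Hoeffding's argument. Hence

$$U_n\prec V\Phi,\qquad V(f-\mathbf Ef)\prec2\Sigma(f)/m.\tag{2.14}$$

Let $m\ge2$, and let $K$ be a random variable with $\mathbf P(K>t)=t^{-2m}$ for $t\ge1$. Then $|K|_q\le2$ for $1\le q\le m$. For a function $g$ of the variables indexed by $B\subset\{1,\dots,d\}$, put

$$D_Bg=\sum_{i\le m}\sum_{j\in B}g_{\{j\}}(X^j_i).$$

**Lemma 2.3.** $D_Bg\prec CK\Sigma(g)$.

*Proof.* We have $\sum_j|g_{\{j\}}|_s^s\le2^s|g|_s^s$ for $s\ge2$, by interpolation between $s=2$ and $s=\infty$. So (2.6) and (2.5) give

$$|D_Bg|_q\le C|\Sigma(g)|_q\qquad(2\le q\le2m).$$

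By (2.2) it suffices to consider $u\le1/8$. Put $\lambda=\|K\Sigma(g)\|_u$ and $q=\min(2m,\,4\ln(1/(4u)))$. Truncate $g$ at level $u$. Then

$$\|D_Bg''\|_u\le u^{-1/2}\sqrt m\,|g''|_2\le\lambda,\qquad \|D_Bg'\|_u\le Cu^{-1/q}|\Sigma(g')|_q .$$

If $q<2m$, then $u^{-1/q}\le C$ and (2.9) finishes the proof. If $q=2m$, then

$$\mathbf E\min(1,|\Sigma(g')|/\lambda)^q=\mathbf P(K|\Sigma(g')|>\lambda)\le u.$$

Together with the first part of (2.9), this gives $\mathbf E|\Sigma(g')|^q\le u(C\lambda)^q$. $\square$

Colour the indices $1,\dots,d$ independently and uniformly with $k$ colours, and let $B_1,\dots,B_k$ be the colour classes. Let $Wf$ be the sum of $Vf_J$ over the $k$-sets $J$ that meet every class. It is zero if some class is empty. Then

$$V_kf=\frac{k^k}{k!}\,\mathbf E_{\rm col}Wf,\qquad Wf=m^{-k}(D_{B_1}\otimes\dots\otimes D_{B_k})f .\tag{2.15}$$

Fix the colouring. Apply Lemma 2.3 to each class in turn, conditioning on everything else, and then apply (2.13). Since $k^k/k!\le e^k$, we obtain an absolute constant $C_1\ge1$ such that

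$$V_kf\prec C_1^kK_1\cdots K_k\,\Lambda_k(f)\qquad(1\le k\le d),\tag{2.16}$$

where the $K_l$ are independent copies of $K$.

**7. Components that are bounded and very small in $L_2$.** Truncating $\Phi$ destroys its rank. The next lemma controls the low components that appear as a result.

Give $\Omega_l=B_l\times\mathcal X$ the product of the counting measure and $\mu$. Let $w$ be a function on $\Omega_1\times\dots\times\Omega_k$ with $\mu$-mean zero in each of its $k$ arguments from $\mathcal X$. Put

$$Z=m^{-k}\sum_{j_1\in B_1,\dots,j_k\in B_k}\ \sum_{i_1,\dots,i_k\le m}w\big((j_1,X^{j_1}_{i_1}),\dots,(j_k,X^{j_k}_{i_k})\big).$$

**Lemma 2.4.** *Suppose that $|w|\le1$, and that fixing any non-empty proper set of the $k$ arguments of $w$ leaves a function of $L_2$-norm at most $1$. Suppose also that $\int w^2\le\tau$, where $2m^k\sqrt\tau\le e^{-2m}$. Then*

$$\mathbf EZ^{2m}\le\tau\,(C^k/m)^{2m}.$$

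*Proof.* Put $q=2m$ and expand $(m^kZ)^q$. Call the $q$ positions in the product *edges*. For each $l$, the coincidences among the pairs $(j_l,i_l)$ define a partition $\pi_l$ of the edges. Call its blocks *vertices*. A term with a one-element block has mean zero, so

$$\mathbf E(m^kZ)^q\le\sum_\pi m^{|\pi_1|+\dots+|\pi_k|}I(\pi).$$

The sum is over all $\pi=(\pi_1,\dots,\pi_k)$ without one-element blocks. Here $I(\pi)$ is the integral of the product of the $q$ factors $|w|$, with one variable from $\Omega_l$ for each block of $\pi_l$.

Let $\nu=\nu(\pi)$ be the largest number of edges no two of which share a vertex. We claim that

$$I(\pi)\le\tau^{\max(1,\nu/2)}.\tag{2.17}$$

Renumber the edges so that these $\nu$ edges come first. For $t=q,q-1,\dots,1$ perform the following two operations.

- Integrate, one at a time, the variables of the vertices whose second smallest edge is $t$. Each such variable occurs in exactly two of the factors still present. By Cauchy–Schwarz, both factors may be replaced by their $L_2$-norms in that variable.
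- Replace the $t$-th factor by its supremum over its remaining variables, and take this constant out of the integral.

Each constant is at most $1$. It is at most $\sqrt\tau$ if no variables remain, that is, if $t$ is the first or second edge of each of its vertices. This is so for $t\le\max(2,\nu)$, which proves (2.17).

Since $|\pi_l|\le m$, we have $m^{|\pi_l|}\le e^m\,m(m-1)\cdots(m-|\pi_l|+1)$. The product of these falling factorials over $l$ counts the sequences of $q$ points of $\{1,\dots,m\}^k$ with coincidence pattern $\pi$.

If $\nu(\pi)=\nu$, every point of such a sequence shares a coordinate with one of $\nu$ chosen points. So there are at most $m^{k\nu}(k\nu m^{k-1})^q$ sequences with $\nu(\pi)=\nu$. Therefore

$$\mathbf EZ^q\le e^{km}\Big(\frac km\Big)^q\sum_{\nu\ge1}m^{k\nu}\nu^q\tau^{\max(1,\nu/2)}.$$

For $\nu\ge2$ the summand is at most $m^{2k}\tau\,(\nu e^{2-\nu})^q2^{2-\nu}$, and $\nu e^{2-\nu}\le2$. So the sum is at most $3m^{2k}2^q\tau$. It remains to use $m^{2k}\le e^{kq}$. $\square$

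**8. End of the proof.** Put $\gamma=(4C_1)^{-2}$. If $m<2/\gamma$, the theorem follows from (2.14), since $\Sigma(\Phi)/m\prec m^{(r-1)/2}\Lambda_r(\Phi)$ by Jensen's inequality.

Let $m\ge2/\gamma$. Fix $u$, and put $\lambda=\|\Lambda_r(\Phi)\|_u$ and $v=e^{-8rm}$. We must show that $\|V\Phi\|_u\le C^r\lambda$.

Let $f$ satisfy $|f|\le|\Phi|$ and $\mathbf P(\Sigma(f)\ne0)\le u/v$. For $k\ge r$, the right side of (2.16) is $C_1^k\Lambda_r(f)\theta_k$ with

$$\theta_k=K_1\cdots K_k\prod_{l=r+1}^k(\Gamma_l/m).$$

Take $q=\gamma m\ge2$. Khintchine's inequality gives $|\theta_k|_q\le2^k\gamma^{(k-r)/2}$. By (2.4) and (2.2),

$$\sum_{k\ge r}\|V_kf\|_u\le\lambda\,v^{-1/q}\sum_{k\ge r}(2C_1)^k\gamma^{(k-r)/2}\le2e^{8r/\gamma}(2C_1)^r\lambda .\tag{2.18}$$

If $u\ge v$, we take $f=\Phi$ and are done, because $V_k\Phi=0$ for $k<r$.

Let $u<v$, and put $u_1=ue^{rm}$. The product $\prod_{l=2}^r(\Gamma_l/m)$ equals $1$ with probability at least $e^{-rm}$. So (2.3) gives $\|\Sigma(\Phi)\|_{u_1}\le m\lambda$.

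Truncate $\Phi$ at level $u_1$. Lemma 2.1 applies with $q=\ln(1/u)$, since $4u_1\le u^{1/4}$. It gives

$$|\Phi'|\le2m\lambda,\qquad |\Phi''|_2^2\le u_1m\lambda^2,\qquad \|\Sigma(\Phi')\|_u\le e|\Sigma(\Phi')|_q\le Cm\lambda .\tag{2.19}$$

Since $\mathbf E\Phi=0$,

$$V\Phi=V(\Phi'-\mathbf E\Phi')+\sum_{1\le k<r}V_k\Phi''+\sum_{k\ge r}V_k\Phi''.$$

The first term has norm at most $C\lambda$, by (2.14) and (2.19). The last has norm at most $C^r\lambda$, by (2.18), because $\mathbf P(\Sigma(\Phi'')\ne0)\le u_1\le u/v$.

For $1\le k<r$, the rank condition gives $\Phi''_J=-\Phi'_J$ whenever $|J|=k$. Fix a colouring and put $M=2^{k+1}m\lambda$. Define

$$w((j_1,x_1),\dots,(j_k,x_k))=M^{-1}\Phi''_{\{j_1,\dots,j_k\}}(x_1,\dots,x_k),$$

where $x_l$ is the value of the variable with index $j_l$. Then $W\Phi''=MZ$. We check the hypotheses of Lemma 2.4.

- By orthogonality, $\int w^2\le M^{-2}|\Phi''|_2^2\le u_1$. Also $2m^k\sqrt{u_1}\le2e^{-5rm/2}\le e^{-2m}$, since here $r\ge2$.
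- Fix some arguments of $w$, and let $J_0$ be the set of their indices. The remaining functions $\Phi'_J$ are distinct Hoeffding components of one section of $\prod_{j\in J_0}(I-\mathbf E_j)\Phi'$. This section is bounded by $2^k\cdot2m\lambda=M$. Bessel's inequality gives the required bound $1$.

Lemma 2.4 with $\tau=u_1$ now yields

$$\|W\Phi''\|_u\le M\,(u_1/u)^{1/(2m)}\,C^k/m\le C^r\lambda.$$

By (2.15), the middle sum also has norm at most $C^r\lambda$. Theorem 2.1 is proved. $\blacksquare$

**Remark 2.1.** For $r=2$ the comparison fails in $L_q$ for every $1\le q<2$. Take $\Phi(x,y)=a(x)a(y)$, where $a$ is symmetric, takes the values $0,\pm1$, and $\mathbf P(a\ne0)=1/n$. Then $|U_n|_q\asymp n^{-2}$, while $|\Lambda_2(\Phi)|_q\asymp n^{-3/2-1/q}$. This is why the order $\prec$ is defined through squares.

We turn to the lower bound.

**Theorem 2.2.** *Let $1\le r\le d$, and let $\zeta\ne0$ be square integrable. There is a symmetric kernel $\Phi$ of order $d$ and rank $r$, with $T_\Phi\le T_\zeta$, such that*

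$$\Lambda_r(\zeta)\prec(2e)^r\,U_n\qquad\text{for all }n\ge d .\tag{2.20}$$

**Proof.** Let each observation carry three independent marks: a sign, a copy of $\zeta$, and a colour in $\{0,1,\dots,r\}$. Each of the colours $1,\dots,r$ has probability $1/d$.

Call a set of $d$ observations *good* if each of the colours $1,\dots,r$ occurs in it exactly once. On a good set, let $\Phi$ be the product of the signs of these $r$ observations and of the $\zeta$-mark of the observation of colour $1$. Otherwise put $\Phi=0$. Clearly $T_\Phi\le T_\zeta$.

Any $r-1$ arguments miss some colour $l\ge1$, and reversing the signs of colour $l$ changes $\Phi$ into $-\Phi$. So the rank is at least $r$. Fixing $r$ arguments of distinct non-zero colours shows that it equals $r$.

Let $N_l$ be the number of observations of colour $l$ among the first $n$. Then

$$U_n=\beta Z_1\cdots Z_r,\qquad \beta=\binom{N_0}{d-r}\Big/\binom nd .$$

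Given the colours, the $Z_l$ are independent. The variable $Z_1$ is a sum of $N_1$ symmetrized copies of $\zeta$, and $Z_l$ is a sum of $N_l$ signs for $l\ge2$.

By Jensen's inequality, a sum of $N$ i.i.d. symmetric terms dominates $N/\max(m,N)$ times a sum of $m$ such terms. Hence $\theta\,m^r\Lambda_r(\zeta)\prec U_n$, with the independent factor

$$\theta=\beta\prod_{l=1}^r\frac{N_l}{\max(m,N_l)}.$$

By Jensen's inequality again, we may replace $\theta$ by $\mathbf E\theta$.

Now $\beta N_1\cdots N_r$ is the proportion of good $d$-sets. Let $\mathcal G$ be the event that the first $d$ observations form a good set. Given $\mathcal G$, the variable $N_l-1$ is non-negative and has mean $(n-d)/d<m$. By convexity,

$$\mathbf E\theta\ge\mathbf P(\mathcal G)\,\mathbf E\Big[\prod_{l=1}^r(m+N_l-1)^{-1}\,\Big|\,\mathcal G\Big]\ge\mathbf P(\mathcal G)(2m)^{-r}.$$

Finally, with the convention $0^0=1$,

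$$\mathbf P(\mathcal G)=\frac{d!\,(d-r)^{d-r}}{(d-r)!\,d^d}=\prod_{k=d-r}^{d-1}\Big(\frac k{k+1}\Big)^k\ge e^{-r}.\qquad\blacksquare$$

## 3. Consequences for Grand Lebesgue and Orlicz norms and for tails.

Let $\mathcal K$ be the class of kernels of order $d$ and rank $r$ with $T_\Phi\le T_\zeta$. We write $A\approx B$ if $C^{-r}B\le A\le C^rB$. By the contraction principle, $\Lambda_r(\Phi)\prec\Lambda_r(\zeta)$ for $\Phi\in\mathcal K$. Theorems 2.1 and 2.2 therefore give

$$\sup_{\Phi\in\mathcal K}\|U_n\|\approx\|\Lambda_r(\zeta)\|\tag{3.1}$$

for every norm that is monotone under $\prec$. Such norms include:

- the norms $\|\cdot\|_u$ and the $L_p$-norms with $p\ge2$;
- the Orlicz norms whose Young function $M$ has $M(\sqrt t)$ convex;
- the Grand Lebesgue norms $\|\eta\|_{G\psi}=\sup_{2\le p<b}|\eta|_p/\psi(p)$.

For a positive function $\psi$ on $[2,b)$ define

$$\psi^{[r]}(p)=p^{r/2}\sup_{2\le s\le p}s^{-\min(1,r/2)}\psi(s).$$

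**Theorem 3.1.** *Let $p\ge2$ and $\psi_\zeta(s)=|\zeta|_s$. Then*

$$\sup_{\Phi\in\mathcal K}|U_n|_p\approx\min\Big(1,\frac pm\Big)^{(r-1)/2}\sup_{\max(2,p/m)\le s\le p}\frac p{ms}\Big(\frac mp\Big)^{1/s}|\zeta|_s,\tag{3.2}$$

$$\sup_{\Phi\in\mathcal K}\ \sup_{n\ge d}\ m^{r/2}|U_n|_p\approx\psi_\zeta^{[r]}(p).\tag{3.3}$$

*Consequently, every kernel of rank $r$ satisfies*

$$\sup_{n\ge d}\|U_n/\sigma_n\|_{G\psi^{[r]}}\le C^r\kappa^{-1}\|\Phi\|_{G\psi}.\tag{3.4}$$

**Proof.** Formula (3.2) follows from (3.1), independence and (2.5).

Let $Q_m$ be the right side of (3.2) multiplied by $m^{r/2}$. For $m\ge p$,

$$Q_m=p^{r/2}\sup_{2\le s\le p}s^{-1}(m/p)^{1/s-1/2}|\zeta|_s\le p^{r/2}\sup_{2\le s\le p}|\zeta|_s/s .$$

At $m=\lceil p\rceil$ this inequality can be reversed up to a constant. For $m\le p$,

$$Q_m\le m^{r/2-1}p\sup_{\max(2,p/m)\le s\le p}|\zeta|_s/s.$$

This proves (3.3) for $r\ge2$. For $r=1$, the last bound is at most $\sup_s\sqrt{p/s}\,|\zeta|_s$, and the choice $m=\lceil p/s\rceil$ gives the reverse inequality. Finally, (3.4) follows from (3.3) and (1.1). $\blacksquare$

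**Remark 3.1.** The target function in [19] is $(p/\ln p)^d\psi(p)$, and the factor $(p/\ln p)^d$ is stated there to be unimprovable. That statement is not correct. The example given for it estimates $|\Phi|_p$ itself, and not the ratio of the two norms.

By (3.3), the worst ratio $m^{r/2}|U_n|_p/|\Phi|_p$ has order $p^{r/2}$. For fixed $d$, this upper bound also follows from the Marcinkiewicz–Zygmund inequality. Formula (3.3) says more: for $r=2$ and non-decreasing $\psi(p)/p$ we have $\psi^{[2]}=\psi$, so nothing is lost at all.

**Example 3.1 (Weibull tails).** Let $T_\Phi(x)\le\exp(-x^\alpha)$ with $\alpha>0$. Then (3.4), with $\psi(p)=p^{1/\alpha}$, gives for large $x$

$$\sup_nT_{U_n/\sigma_n}(x)\le\exp(-cx^\beta),\qquad \frac1\beta=\frac r2+\Big(\frac1\alpha-\min\Big(1,\frac r2\Big)\Big)_+,$$

where $c$ depends on $\alpha$, $r$ and $\kappa$.

For the kernel of Theorem 2.2 with $T_\zeta(x)=\exp(-x^\alpha)$, we have $\sup_n|U_n/\sigma_n|_p\asymp p^{1/\beta}$. The Paley–Zygmund inequality then gives the reverse tail bound, with another constant. So $\beta$ is the exact exponent.

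In comparison, [19, Example 3.3] has $1/\beta=d+1/\alpha$ up to logarithms, and [6] leads to $1/\beta=r/2+1/\alpha$. This settles the doubt expressed in [19] about that example.

**Example 3.2 (power tails).** Theorem 2.1 with $\varphi(t)=(t-x^2/2)_+$ gives, for every kernel,

$$T_{U_n}(x)\le\frac4{x^2}\int_{x/\sqrt2}^\infty y\,T_{\Lambda_r(\Phi)}(y/C^r)\,dy.\tag{3.5}$$

Suppose that $|\Phi|_2\le\sigma$ and $T_\Phi(x)\le(b/x)^q$ with $q>2$. Apply the Fuk–Nagaev inequality [18] with moment order $q+1$ and truncation proportional to $x$. It gives

$$T_{\Sigma(\Phi)}(x)\le2\exp(-c_qx^2/(m\sigma^2))+C_q\,m\,(b/x)^q.$$

Multiply by the $r-1$ independent subgaussian factors $\Gamma_l/\sqrt m$ and use (3.5). We obtain

$$\mathbf P\big(m^{r/2}|U_n|>x\big)\le A\exp\big(-c\,(x/\sigma)^{2/r}\big)+A\,m^{1-q/2}(b/x)^q,$$

where $A$ and $c$ depend only on $q$ and $r$. Only a weak $q$-th moment is needed, and no logarithmic factor appears. Related deviation bounds, with constants depending on $d$, are in [7].

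## 4. Concluding remarks.

**A.** The proof of Theorem 2.1 estimates $V\Phi$. It uses neither the symmetry of $\Phi$ nor the equality of the laws of the $d$ samples. So (2.1) also holds for $d$-sample U-statistics with $m$ observations in each sample.

**B.** The sequence $(U_n)$ is a reverse martingale. Splitting $U_n$ at the height $\|U_n\|_u$ and applying Doob's inequality gives $\sup_{k\ge n}|U_k|\prec3U_n$. Thus (2.1) holds with this maximum on the left.

**C.** Our bounds are exact over the class of kernels with a given tail. An individual kernel may behave better. We have not sought the best value of $C$, and dependent observations are not covered.
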